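# One Averaging Argument for the Precision Guarantees of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakr, Kim, and Shanbhag gave two bounds on the probability that quantization changes the decision of a neural network. They derived one from Chebyshev's inequality and the other, separately, from Chernoff's. We obtain both from one short induction, which rests on the fact that adding a uniform noise term replaces a tail probability by its average over an interval. The induction proves the exponential bound with a factor of two to spare, and this factor makes the second order bound a corollary. The proof cites no concentration inequality and optimizes no parameter.

## 1. Introduction

Running a trained network in fixed-point arithmetic saves storage and computation, but it may change some predictions. Sakr et al. (2017) bounded the probability $p_m$ of such a mismatch in terms of output margins and derivatives. Their second order bound $\beta_1$ is convenient for assigning precisions, and their exponential bound $\beta_2$ is much smaller at high precision.

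Neither bound is always the smaller one, and each has its own proof. In this paper, we prove the single chain

$$p_m\le \tfrac12\,\beta_2\le \tfrac2e\,\beta_1, \tag{1}$$

which contains both theorems under their original assumptions.

### 1.1. Related Work

The simplest earlier proofs we know of are those of Sakr et al. (2017). Both reduce a mismatch to comparisons between pairs of outputs, and we keep that reduction. The second order analysis was later used for per-tensor precision assignment (Sakr & Shanbhag, 2019).

Each comparison concerns the tail of a weighted sum of uniform variables. Bobkov et al. (2001) bounded tails of sums of random signs by induction on the number of terms, and He et al. (2023) adapted the method to obtain a sharp Gaussian bound for uniforms. We borrow this form of induction. He et al. need a separate log-concavity argument at small thresholds and a delicate estimate for averages of Gaussian tails. We compare with an exponential instead, so the averages are exact and symmetry handles small thresholds.

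Saving a factor of two in a Chernoff bound is an old theme in hypothesis testing (Hellman & Raviv, 1970). The closest result to ours is due to Huber (2019, Lemma 14 of the arXiv version): if $X$ has a density that decreases on $[v-1/t,v+1/t]$, then $\Pr(X\ge v)\le\frac12e^{-tv}\,\mathbb E e^{tX}$. Sums of independent centered uniforms are unimodal (see Dharmadhikari & Joag-Dev, 1988), so this already gives our inequality (8) when $tv\ge1$. Unimodality and Gauss's inequality also give a better constant than $2/e$ in front of $\beta_1$. Our contribution is therefore the joint proof rather than the constants. None of these results is used below.

### 1.2. Contributions

- We prove *both bounds with one tail estimate*, established from scratch by a short induction.
- We show that *the second order bound follows from the halved exponential bound* by two elementary inequalities.
- We show that *the halving cannot be skipped* in this comparison, and that the factor $\frac12$ is best possible.

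## 2. Fixed-Point Neural Networks

### 2.1. Quantization Model

We use the model of Sakr et al. (2017). On a random input, the floating-point network has outputs $Z_1,\dots,Z_M$ and decision $\hat Y_{fl}=\arg\max_iZ_i$. Activations and weights are indexed by disjoint finite sets $\mathcal A$ and $\mathcal W$, and $\partial_h$ denotes differentiation with respect to the quantity indexed by $h$. The quantization step $\Delta_h$ equals $\Delta_A=2^{-(B_A-1)}$ on $\mathcal A$ and $\Delta_W=2^{-(B_W-1)}$ on $\mathcal W$.

The fixed-point decision $\hat Y_{fx}$ is an index $i$ maximizing

$$Z_i+\sum_{h\in\mathcal A\cup\mathcal W}\frac{\Delta_h}{2}\,U_h\,\partial_hZ_i, \tag{2}$$

where the $U_h$ are uniform on $[-1,1]$ and independent of each other and of the input. The mismatch probability is $p_m=\Pr(\hat Y_{fx}\ne\hat Y_{fl})$.

The original theorems and ours are both statements about this first order noise model. Since the bounds divide by output margins, they presuppose that the largest floating-point output is almost surely unique. Ties in (2) may be broken arbitrarily.

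### 2.2. Setup

Let $\varphi(x)=\sinh(x)/x$, with $\varphi(0)=1$. This function is even and at least $1$. For $i\ne\hat Y_{fl}$, define

$$V_i=Z_{\hat Y_{fl}}-Z_i>0,\qquad D_{ih}=\frac{\Delta_h}{2}\,\partial_h(Z_i-Z_{\hat Y_{fl}}),$$

$$S_i=\frac{3V_i^2}{\sum_hD_{ih}^2},\qquad T_i=\frac{S_i}{V_i},\qquad P_i=\prod_h\varphi(T_iD_{ih}).$$

Here $P_i$ is the product $P_1^{(i,\hat Y_{fl})}P_2^{(i,\hat Y_{fl})}$ of the original paper. The right-hand sides of its Theorems 1 and 2 are, respectively,

$$\beta_1=\mathbb E\left[\sum_{i\ne\hat Y_{fl}}\frac{\Delta_A^2\sum_{h\in\mathcal A}|\partial_h(Z_i-Z_{\hat Y_{fl}})|^2+\Delta_W^2\sum_{h\in\mathcal W}|\partial_h(Z_i-Z_{\hat Y_{fl}})|^2}{24\,|Z_i-Z_{\hat Y_{fl}}|^2}\right]=\mathbb E\left[\sum_{i\ne\hat Y_{fl}}\frac1{2S_i}\right] \tag{3}$$

and

$$\beta_2=\mathbb E\left[\sum_{i\ne\hat Y_{fl}}e^{-S_i}P_i\right]. \tag{4}$$

A class with $D_{ih}=0$ for every $h$ can never overtake $\hat Y_{fl}$, and we omit it from all sums.

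## 3. Bounds on Mismatch Probability

We keep the original numbering. Theorem 1 is deduced from Theorem 2, whose proof does not depend on it.

### 3.1. Second Order Bound

**Theorem 1.** *For all precisions $B_A$ and $B_W$,*

$$p_m\le\tfrac2e\,\beta_1\le\beta_1. \tag{5}$$

*Proof.* Since $(2k+1)!=\prod_{l=1}^k2l(2l+1)\ge6^kk!$, comparing power series gives $\varphi(x)\le e^{x^2/6}$. By definition $T_i^2\sum_hD_{ih}^2=3S_i$, so $P_i\le e^{S_i/2}$. Using $e^y\ge ey$, we get

$$\tfrac12e^{-S_i}P_i\le\tfrac12e^{-S_i/2}\le\frac1{eS_i}. \tag{6}$$

Summing over $i$ and taking expectations gives $\frac12\beta_2\le\frac2e\beta_1$. Now apply Theorem 2. □

The step (6) is deterministic. All of the probability is in the next proof.

### 3.2. Tighter Bound

**Theorem 2.** *For all precisions $B_A$ and $B_W$,*

$$p_m\le\tfrac12\,\beta_2\le\beta_2. \tag{7}$$

*Proof.* Fix $t>0$ and real numbers $d_1,d_2,\dots$, and let $X_n=\sum_{h\le n}d_hU_h$. We claim that

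$$H_n(v):=e^{-tv}\prod_{h\le n}\varphi(td_h)-2\Pr(X_n\ge v)\ \ge\ 0\qquad\text{for all }v>0. \tag{8}$$

We regard $H_n$ as a function on the whole real line. Dropping zero terms and changing signs, we may assume that every $d_h>0$. Two properties of $H_n$ are needed.

*Symmetry.* The variable $X_n$ is symmetric and has no atom outside $0$. Hence, for $s\ne0$, the probabilities $\Pr(X_n\ge s)$ and $\Pr(X_n\ge-s)$ sum to $1$. Since $\varphi\ge1$,

$$H_n(s)+H_n(-s)\ge e^{-ts}+e^{ts}-2\ge0. \tag{9}$$

*Averaging.* Write $d=d_n$. Over $s\in[v-d,v+d]$, the average of $e^{-ts}$ is $e^{-tv}\varphi(td)$. By independence, the average of $\Pr(X_{n-1}\ge s)$ is $\Pr(X_n\ge v)$. Thus

$$H_n(v)=\frac1{2d}\int_{v-d}^{v+d}H_{n-1}(s)\,ds. \tag{10}$$

We now prove (8) by induction. It holds for $n=0$ because $X_0=0$. For $n\ge1$ and $v>0$, split the interval in (10) at $|v-d|$. The left piece is either a single point or symmetric about $0$, so its integral is nonnegative by (9). The right piece lies in $[0,\infty)$, so its integral is nonnegative by the induction hypothesis. This proves (8).

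Finally, fix the input. By (2), a mismatch requires $\sum_hD_{ih}U_h\ge V_i$ for some $i\ne\hat Y_{fl}$. By (8) with $d_h=D_{ih}$, $v=V_i$ and $t=T_i$, the $i$-th event has probability at most $\frac12e^{-S_i}P_i$. Summing over $i$ and averaging over the input gives (7). □

This completes the proof of (1). Two observations explain the role of the factor $\frac12$. In both, take $M=2$ and a single input, and drop the index $i$.

First, the unhalved bound would not give Theorem 1. Since $\varphi(x)\ge1+x^2/6$, we have $P\ge1+S/2$. At $S=2$, therefore,

$$\beta_2\ge2e^{-2}>\tfrac14=\beta_1.$$

After halving, the exponential bound is the tighter one at every precision.

Second, no smaller factor is possible. If the $D_h$ are fixed and $V\to0$, then $p_m\to\frac12$ and $\beta_2\to1$.

## 4. Comparison with the Earlier Proofs

Table 1 compares Section 3 with the arguments in the main text of Sakr et al. (2017). The further details that they defer to a supplement are not counted.

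| Step | Original Theorem 1 | Original Theorem 2 | Section 3 (both) |
|---|:-:|:-:|:-:|
| Sum over competing classes | ✓ | ✓ | ✓ |
| Symmetry of the noise | ✓ | | ✓ |
| Variance of the output noise | ✓ | | |
| Chebyshev's inequality | ✓ | | |
| Chernoff's inequality | | ✓ | |
| Average of an exponential | | ✓ | ✓ |
| Optimization over $t$ | | ✓ | |
| Induction on the noise terms | | | ✓ |
| Elementary comparison (6) | | | ✓ |

Table 1: Steps used in the original proofs and in the joint proof.

The original proof describes $t=T_i$ as the minimizer of the Chernoff expression. In fact it minimizes the larger expression obtained by replacing $\varphi(x)$ with $e^{x^2/6}$. When $V_i>\sum_h|D_{ih}|$, for instance, the exact expression tends to $0$ as $t\to\infty$ and has no minimizer. The original theorem is unaffected, because every $t>0$ gives a valid bound.

The original proofs are already short, and our simplification concerns the two theorems together. For just one bound with its published constant, we do not claim that the induction is shorter than the textbook argument. In that case, the best we can offer is the following compression of the known proofs.

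Fix the input. Let $m(u)$ be the mismatch indicator at the noise vector $u$, and put $R_i(u)=\sum_hD_{ih}u_h/V_i$. A mismatch at $u$ requires a class with $R_i(u)\ge1$. A mismatch at $-u$ requires a class with $R_i(u)\le-1$, which is necessarily a different class. Hence

$$m(u)+m(-u)\le\sum_iR_i(u)^2,\qquad m(u)\le\sum_ie^{S_i(R_i(u)-1)}.$$

The vectors $U$ and $-U$ have the same law, $\mathbb E R_i(U)^2=1/S_i$, and $\mathbb Ee^{S_iR_i(U)}=P_i$. Averaging over the noise and the input therefore turns the first inequality into $p_m\le\beta_1$ and the second into $p_m\le\beta_2$. This is the standard pairing of $u$ with $-u$ combined with Markov's argument. It gives neither the improved constants nor the relation between the two bounds.

## 5. Conclusion

Both precision guarantees of Sakr et al. (2017) follow from one observation. Adding uniform noise acts on the tail probability and on its exponential bound by the same moving average, and symmetry preserves their order at positive thresholds. This proves the exponential bound with the optimal factor $\frac12$, and the second order bound follows as a corollary.
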